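# A multilevel method of nearly linear complexity for Signorini's problem in thin-walled elastic bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a globally convergent multilevel method for discretized frictionless contact of a fixed number of three-dimensional, linearly elastic bodies, which may be curved, folded or branched sheets. Each body is clamped somewhere and carries a shape regular tetrahedral mesh resolving its thickness. Meshes in mutual contact have locally comparable size. For $n$ unknowns and smallest meshsize $h$, the energy error is reduced by a factor $\delta$ in an expected number of $\mathcal O(n\log^c(2/h)\log(1/\delta))$ exact arithmetic operations. The constants do not depend on the thickness, the contact directions, the gaps or the loads.

## 1 Introduction

Many bodies whose contact is simulated in practice are thin. A metal sheet between two dies and a stiffened panel are typical cases. A solver then has to find the unknown contact set in a structure which is far softer in bending than in stretching. We show that, up to logarithmic factors, this takes no more work than assembling the stiffness matrix.

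Kornhuber and Krause [16] introduced monotone multigrid methods for Signorini's problem with spatially varying normals. They proved global convergence and observed the efficiency of linear multigrid in experiments. Extensions were given in [13, 24]. Global rates are known for related methods for scalar obstacle problems, but the bounds deteriorate like a power of the meshsize in three dimensions, see Badea [4] and the sharp estimates of Park [20]. Schöberl [21] obtained optimal complexity when the contact nodes form a sufficiently small part of all nodes. Scalable dual methods are described in [10]. The constants in these two approaches depend on the shape of the body or of its subdomains. Chen, Peng and Wang [7] solve obstacle problems for graph Laplacians in nearly linear time. For thin structures, there are robust methods for linear problems [3, 18] and two-level methods for the plate obstacle problem [19].

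These results do not give nearly linear complexity for a thin sheet. If thickness and meshsize are both $t$, then $n\approx t^{-2}$, a fixed fraction of the nodes may be in contact, and the condition number of the energy relative to the $H^1$ norm may be of order $t^{-2}$. Even with $H^1$ projections at linear cost, the standard bound for accelerated gradient methods would be $n^{3/2}$. The interior point method of Dong et al. [9] has the same exponent for linear programs with the sparsity of such a mesh. Varying normals add a further difficulty. Oblique constraints on the two faces restrict the slope of the sheet as well as its deflection, so the problem is more general than a plate obstacle problem.

Our main result, Theorem 3, is the complexity bound stated in the abstract. The bodies have to satisfy a lower volume bound, Poincaré's inequality on all scales, and Korn's inequality on scales below the thickness. Contact directions may change arbitrarily from node to node, on both faces and along the rim. The meshes may be locally refined and need not belong to a hierarchy. Neither regularity nor non-degeneracy is assumed. The error reduction is guaranteed, and only the running time is random. We know of no earlier nearly linear bound for contact in three-dimensional elasticity which is uniform in the thickness. This is a complexity result: the exponent $c$ is large, rounding errors are not analyzed, and we report no experiments.

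The method has three ingredients. First, we multiply rigid motions by overlapping partitions of unity which are nested in a tree. In place of the monotone restrictions of [16], each constraint is imposed along every path leading to its node. This is a constrained version of additive multilevel and fictitious space methods [5, 17], with coarse functions familiar from [23]. Second, although a coarse function of diameter $H>t$ may be too stiff by a factor $(H/t)^2$, the *sum* of these factors is nearly linear in $n$. Such a sum governs the cost of randomized dual relaxation, as in the Laplacian solver of Kelner et al. [14], see also [22]. Third, we combine random relaxation of stresses with greedy changes of contact forces, so that both decrease the same barrier functional. Measuring the greedy steps in a weighted $\ell^1$ norm is an idea of Chen et al. [6]. To find them, we approximate convex sets of bounded dimension as in [2, 11] and postpone updates in a tree as in [9].

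Section 2 contains the assumptions. The outer iteration and its global rate are given in Sect. 3. Its subproblem is solved in Sect. 4, and Sect. 5 completes the operation count. In Sect. 6 we verify the geometric assumptions for shells and folded sheets.

## 2 Signorini's problem for thin-walled bodies

We fix the number $M$ of bodies and a constant $L\ge2$. In Sects. 2–5, constants $C$ depend only on $L$ and $M$, and exponents $c$ depend only on $M$. We write $\|\cdot\|_U$ for the norm of $L^2(U)$, and $|\cdot|$, $|\cdot|_1$ for the Euclidean and the $\ell^1$ norm. The strain is $\varepsilon(v)=\frac12(\nabla v+\nabla v^\top)$. Rigid motions are the affine fields with zero strain.

For a domain $D\subset(0,1)^3$ let $D(x,H)=D\cap B(x,H)$. We call $D$ *thin-walled with thickness* $t\in(0,1]$ if, for all $x\in\overline D$, $w\in H^1(D)$ and $v\in H^1(D)^3$,

$$|D(x,H)|\ge L^{-1}H^2\min(H,t),\qquad 0<H\le1,\tag{1}$$

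$$\inf_{s\in\mathbb R}\|w-s\|_{D(x,H)}\le LH\|\nabla w\|_{D(x,LH)},\qquad H>0,\tag{2}$$

$$\inf_{A=-A^\top}\|\nabla v-A\|_{D(x,H)}\le L\|\varepsilon(v)\|_{D(x,LH)},\qquad 0<H\le t.\tag{3}$$

A fixed Lipschitz domain satisfies these conditions with $t=1$, so ordinary solids are included. The following argument is well known for plates, cf. [12, 15].

**Lemma 1.** *Let $D$ be thin-walled, $x\in\overline D$ and $H>0$. For each $v\in H^1(D)^3$ there is a rigid motion $r$ with*

$$\|v-r\|_{D(x,H)}\le CH\max(1,H/t)\,\|\varepsilon(v)\|_{D(x,CH)}.$$

*Proof.* By (2), it suffices to prove (3) for $H>t$ with right hand side $C(H/t)\|\varepsilon(v)\|_{D(x,CH)}$. Choose a maximal $t/2$-separated set of points $x_a\in\overline D$ and a partition of unity $\theta_a$ on $D$, subordinate to the balls $B(x_a,t)$, with $|\nabla\theta_a|\le C/t$. Let $A_a$ be the skew matrix provided by (3) on $D(x_a,t)$, and set $A=\sum_a\theta_aA_a$. Since $\sum_a\nabla\theta_a=0$,

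$$|\nabla v-A|+t|\nabla A|\le C\sum_a 1_{B(x_a,t)}|\nabla v-A_a|.$$

The norm of the right hand side on $D(x,LH)$ is at most $C\|\varepsilon(v)\|_{D(x,CH)}$. Now apply (2) to the entries of $A$. $\square$

Let $\Omega$ be the disjoint union of thin-walled polyhedra $\Omega_1,\dots,\Omega_M$ with thicknesses $t_1,\dots,t_M$. They may touch in space. Each $\Omega_\alpha$ carries a conforming partition into tetrahedra $T$ of diameter $h_T\le t_\alpha$ and inradius at least $h_T/L$. Let $h=\min h_T$. The space $\mathcal S$ consists of the piecewise linear vector fields which are continuous on each body, without boundary conditions. We set $n=\dim\mathcal S$. The bodywise rigid motions form a subspace $\mathcal R\subset\mathcal S$ of dimension $6M$.

The energy is

$$\mathcal J(v)=\tfrac12a(v,v)-f(v),\qquad a(v,w)=\int_\Omega\varepsilon(v):\mathbb C\,\varepsilon(w)\,dx.$$

Here $f$ is any linear functional, and Hooke's tensor $\mathbb C$ is symmetric with $L^{-1}\le\mathbb C\le L$ on symmetric matrices. We write $\|v\|_a^2=a(v,v)$.

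Constraints are expressed in a *local basis* $e_1,\dots,e_n$ of $\mathcal S$ with dual basis $\ell_1,\dots,\ell_n$. This means that there are points $p_j\in[0,1]^3$, lengths $h_j$, and unions $\omega_j$ of elements of diameter at least $h_j/L$, such that

$$\operatorname{supp}e_j\subset\omega_j\subset B(p_j,h_j),\qquad \max|e_j|\le L,\qquad|\ell_j(v)|\le L\max_{\omega_j}|v|,\tag{4}$$

and each element belongs to at most $L$ of the sets $\omega_j$. Each $\omega_j$ then has at most $C$ elements, and inverse estimates give

$$|\nabla e_j|\le \frac C{h_j},\qquad|\ell_j(v)|^2\le Ch_j^{-3}\|v\|^2_{\omega_j},\qquad\Big\|\sum_js_je_j\Big\|_a^2\le C\sum_jh_js_j^2.\tag{5}$$

The discrete problem is to minimize $\mathcal J$ on the nonempty set

$$\mathcal K=\{v\in\mathcal S\mid \underline g_j\le\ell_j(v)\le\overline g_j,\ j=1,\dots,n\}.\tag{6}$$

Bounds may be infinite. They may also coincide, which accounts for Dirichlet conditions. We assume that each body is *clamped*: it has at least one element face on which all $v\in\mathcal K$ agree. There is then a unique minimizer $u^*$.

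For a rigid foundation, choose at each node $p$ an orthonormal frame whose first vector is the contact direction $\mathbf n(p)$, and multiply it by the nodal basis function $\varphi_p$. This is a local basis for every choice of directions, and (6) includes the constraints $v(p)\cdot\mathbf n(p)\le g(p)$ of [16].

For contact between bodies, the first functional at a non-mortar node $p$ is replaced by

$$\mathbf n(p)\cdot\Big(v(p)-\sum_qm_{pq}v(q)\Big),$$

where $q$ runs through mortar nodes and no node is of both kinds. The corresponding basis is obtained by adding multiples of $\varphi_p\mathbf n(p)$ to the basis functions at $q$, cf. [24]. It is local if the weights are bounded and couple only nodes of comparable local meshsize, at a distance of the order of that meshsize.

## 3 Extended relaxations on a tree

Let $H_k=(3/4)^kL$. Since $h_j\le L$, there is a largest $k=k(j)\geq0$ with $H_k\ge h_j$. We set $J=\max(2,\max_jk(j))$. Then $J$ is comparable to $\log(2/h)$, and $\log n\le CJ$.

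Repeated subdivision with overlap usually multiplies the number of overlapping sets on each level. We avoid this by staggering the cuts.

**Lemma 2.** *There is a tree of boxes $Q$ on levels $k=0,\dots,J$, each with at most eight children, and there are functions $0\le\chi_Q\le1$ on $[0,L]^3$, vanishing outside $Q$, with the following properties.*

1. *At the root $\chi_Q=1$. On levels $k<J$, the value $\chi_Q(p_j)$ is the sum of the values of the children at $p_j$.*
2. *A box on level $k$ has side lengths in $[H_k/4,H_k]$, and $|\nabla\chi_Q|\le CJ/H_k$.*
3. *Each point lies in at most $(J+1)^3$ boxes of a given level.*

*All nonzero values $\chi_Q(p_j)$ can be computed in $CnJ^c$ operations.*

*Proof.* We first work in one coordinate, starting from the interval $[0,L]$ and the function $1$. Suppose that the intervals on level $k<J$ have lengths in $[H_k/4,H_k]$ and cover each point at most $k+1$ times. An interval of length at most $H_{k+1}$ is passed to the next level unchanged.

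For each longer interval in turn, choose a closed zone of length $H_k/(16J)$ in its middle half, disjoint from the zones already chosen on this level. This is possible for the following reason. The middle half has length between $3H_k/8$ and $H_k/2$. Every long interval meeting it contains one of its endpoints, so at most $2J$ earlier zones interfere. They leave at most $2J+1$ gaps, and one is large enough because $(4J+1)/(16J)<3/8$.

Split the interval into two intervals which overlap exactly in the zone. Their lengths lie in $[H_{k+1}/4,H_{k+1}]$. Split its function by multiplying it by a linear ramp across the zone and by the complementary ramp. This increases the Lipschitz constant by at most $16J/H_k$. Since the zones are disjoint, the covering multiplicity increases by at most one.

Tensor products give properties 1–3. Intervals which contain no coordinate of a point $p_j$ are discarded, so at most $n(J+1)$ remain on each level. Their zones are found by sorting and searching. Likewise, we only generate boxes containing some $p_j$. $\square$

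Properties 2 and 3 imply that a ball of radius $CH_k$ meets $\mathcal O(J^3)$ boxes of level $k$. For a box $Q$ on level $k$ let

$$I_Q=\{j\mid k(j)\ge k,\ \chi_Q(p_j)>0\},\qquad\omega_Q=\bigcup_{j\in I_Q}\omega_j.$$

Both sets decrease from parent to child, and $\sum_Q\#I_Q\le CnJ^4$. We discard boxes with $I_Q=\emptyset$. For each $j\in I_Q$ with $k(j)=k$ we attach a *leaf* $i=(Q,j)$ to $Q$, with weight $w_i=\chi_Q(p_j)$. The weights of the leaves belonging to a fixed $j$ sum to one. By (4) and shape regularity, at most $C$ leaves are attached to a box. We write $P\preceq Q$ if $P$ is $Q$ or one of its descendants.

Let $X_Q\subset\mathcal R$ consist of the motions which vanish on all bodies having no element in $\omega_Q$. On level $k\ge1$ we use the norm

$$|r|_Q^2=H_k^{-2}\int_{\omega_Q}K_k^{-1}|r|^2\,dx,\qquad K_k=\max(1,H_k/t_\alpha)^2\ \text{ on }\Omega_\alpha.\tag{7}$$

At the root we use $|r|_Q^2=h^7\|r\|_\Omega^2$. Choose orthonormal bases whose members each live on one body. This identifies $X=\prod_QX_Q$ with a Euclidean space.

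Let $\xi=(\xi_Q)\in X$, and let $\eta$ have one real entry for each leaf. The *path value* at $i=(Q,j)$ is

$$\zeta_i=\ell_j\Big(\sum_{P\succeq Q}\xi_P\Big)+h_j^{-1/2}\eta_i.$$

Averaging the path values defines a finite element function. By property 1 of Lemma 2, it satisfies

$$v(\xi,\eta):=\sum_{i=(Q,j)}w_i\zeta_ie_j=E\xi+\sum_{i=(Q,j)}w_ih_j^{-1/2}\eta_ie_j,\tag{8}$$

where

$$E\xi=\sum_QE_Q\xi_Q,\qquad E_Qr=\sum_{j\in I_Q}\chi_Q(p_j)\ell_j(r)e_j.$$

By (5), the last sum in (8) has energy norm at most $C|\eta|$. Hence we can fix $\gamma\le C$ such that

$$\|v(\xi,\eta)\|_a^2\le\gamma\big(|\xi|^2+\|E\xi\|_a^2+|\eta|^2\big).\tag{9}$$

**Lemma 3.** *For each $v\in\mathcal K-\mathcal K$ there are $\xi,\eta$ such that $\zeta_i=\ell_j(v)$ at every leaf $i=(Q,j)$ and*

$$\gamma\big(|\xi|^2+\|E\xi\|_a^2+|\eta|^2\big)\le\Gamma\|v\|_a^2,\qquad \Gamma=CJ^4\ge1.$$

*Proof.* Let $r_Q\in X_Q$ be the best approximation of $v$ in $L^2(\omega_Q)$. Lemma 1, applied on each body, gives

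$$H_k^{-2}\int_{\omega_Q}K_k^{-1}|v-r_Q|^2\,dx\le C\|\varepsilon(v)\|^2_{\Omega\cap B_Q},\tag{10}$$

where $B_Q\supset Q$ is a ball of radius $CH_k$. The right hand sides sum to at most $CJ^4\|v\|_a^2$.

At the root set $\xi_Q=r_Q$. If $Q$ has parent $P$, let $\xi_Q\in X_Q$ agree with $r_Q-r_P$ on $\omega_Q$. At a leaf set $\eta_i=h_j^{1/2}\ell_j(v-r_Q)$. The sums along paths telescope on $\omega_j$. Thus $\zeta_i=\ell_j(v)$ and $v(\xi,\eta)=v$.

Since $\omega_Q\subset\omega_P$ and $K_{k-1}\le2K_k$, the term $|\xi_Q|_Q^2$ is controlled by (10) for $Q$ and $P$. At a leaf, $h_j$ is comparable to $H_k$, and $K_k\le C$ on $\omega_j$ because the mesh resolves the thickness. So $\eta_i^2\le Ch_j^{-2}\|v-r_Q\|_{\omega_j}^2$ is controlled by (10) as well.

At the root, Lemma 1 gives $\|v-r_Q\|_\Omega\le Ch^{-1}\|v\|_a$. As $v$ vanishes on the clamped faces, an inverse estimate yields $|r_Q|\le Ch^{-5/2}\|v\|_a$ there. These faces are shape regular triangles of diameter at least $h/C$. Therefore the rigid motion $r_Q$ satisfies $\|r_Q\|_\Omega\le Ch^{-7/2}\|v\|_a$, that is, $|r_Q|_Q\le C\|v\|_a$.

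Finally, (8) gives $\|E\xi\|_a\le\|v\|_a+C|\eta|$. $\square$

For a given iterate $u\in\mathcal K$, the *tree problem* is to minimize

$$q(\xi,\eta)=\frac\gamma2\big(|\xi|^2+\|E\xi\|_a^2+|\eta|^2\big)-f(v(\xi,\eta))+a(u,v(\xi,\eta))$$

subject to

$$\underline g_j\le\ell_j(u)+\zeta_i\le\overline g_j\qquad\text{for all leaves }i=(Q,j).\tag{11}$$

Its minimal value $q^*$ is nonpositive, since $(0,0)$ is feasible.

**Theorem 1.** *Let $(\xi,\eta)$ satisfy (11) and $q(\xi,\eta)\le q^*/2$. Then $u^+=u+v(\xi,\eta)$ belongs to $\mathcal K$, and*

$$\mathcal J(u^+)-\mathcal J(u^*)\le\Big(1-\frac1{2\Gamma}\Big)\big(\mathcal J(u)-\mathcal J(u^*)\big).\tag{12}$$

*Proof.* Each $\ell_j(u^+)$ is a convex combination of the values constrained in (11), so $u^+\in\mathcal K$. By (9), $\mathcal J(u^+)\le\mathcal J(u)+q(\xi,\eta)$.

Apply Lemma 3 to $v=u^*-u$ and divide the resulting pair by $\Gamma$. This pair satisfies (11) by convexity. Consequently

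$$q^*\le\Gamma^{-1}\big(\tfrac12\|v\|_a^2-f(v)+a(u,v)\big)=-\Gamma^{-1}\big(\mathcal J(u)-\mathcal J(u^*)\big).\qquad\square$$

The operator $E$ is in general not bounded uniformly in the thickness. We shall only need the following estimate of its Frobenius norm.

**Lemma 4.** *There is a matrix $S$ with $|S\xi|=\|E\xi\|_a$ which has at most $Cn$ rows, at most $CJ^4$ nonzero entries in each row, and*

$$\|S\|_F^2\le CnJ^6.$$

*Proof.* Strains are constant on each element, so its energy is a sum of six squares of linear functionals. Composed with $E$, these are the rows of $S$. An element lies in at most $CJ^4$ sets $\omega_Q$, which proves the sparsity bound.

At the root, $E_Qr=r$ has no strain. Let $Q$ be on level $k\ge1$ and let $T\subset\omega_Q$ be an element. For the indices $j$ with $T\subset\omega_j$, put $s_j=\chi_Q(p_j)$ if $j\in I_Q$ and $s_j=0$ otherwise. Let $s$ be their minimum. Then

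$$0\le s_j-s\le CJh_T/H_k.$$

Indeed, if all these indices have $k(j)\ge k$, this follows from Lemma 2. Otherwise $h_T\ge H_k/L$, and the bound is trivial. On $T$ we have

$$E_Qr-sr=\sum_j(s_j-s)\ell_j(r)e_j,$$

and only indices $j\in I_Q$ contribute. Using $\varepsilon(r)=0$ and (5), and summing over $T$, we obtain

$$\|E_Qr\|_a^2\le CJ^2H_k^{-2}\|r\|^2_{\omega_Q}.$$

By (7), a column of $S$ belonging to $Q$ and $\Omega_\alpha$ therefore has squared norm at most $CJ^2\max(1,H_k/t_\alpha)^2$.

There are at most $CnJ^4$ columns, so those with $H_k\le t_\alpha$ contribute at most $CnJ^6$. Let $H_k>t_\alpha$. If $\omega_Q$ contains an element of $\Omega_\alpha$, then by (1) a ball of radius $CH_k$ about $Q$ contains a part of $\Omega_\alpha$ of volume at least $t_\alpha H_k^2/C$. On level $k$ there are thus at most $CJ^3|\Omega_\alpha|/(t_\alpha H_k^2)$ such boxes. Their contribution is at most

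$$CJ^5|\Omega_\alpha|/t_\alpha^3\le CJ^5n,$$

because each element of $\Omega_\alpha$ has volume at most $t_\alpha^3$. Summation over levels and bodies gives the assertion. $\square$

## 4 Relaxation of stresses and contact forces

We first eliminate $\eta$. For fixed $\xi$, each $\eta_i$ minimizes a quadratic on an interval. Up to a constant, its minimal contribution to $q/\gamma$ is half the squared distance of $h_j^{1/2}\ell_j(\sum_{P\succeq Q}\xi_P)$ from a given interval. A squared distance from an interval is the sum of two squared positive parts. We accordingly replace each leaf by two leaves, and denote their total number by $m$. Then $\min_\eta q/\gamma$ differs by a constant from

$$F(\xi)=\tfrac12|\xi|^2+\tfrac12|S\xi|^2+\tfrac12|(B\xi-\beta)_+|^2-\rho\cdot\xi.\tag{13}$$

Here $\rho\in X$, $\beta\in(\mathbb R\cup\{+\infty\})^m$, and

$$(B\xi)_i=b_i\Big(\sum_{Q\succ i}\xi_Q\Big),\qquad b_i=\pm h_j^{1/2}\ell_j|_{\mathcal R}.\tag{14}$$

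The rows of $B$ occur in pairs of opposite sign, so $B^\top\mathbf 1=0$. Since $\min_\eta q(0,\eta)\le0$, the hypothesis of Theorem 1 follows from

$$F(\xi)-\min F\le\tfrac12\big(F(0)-\min F\big).\tag{15}$$

Denote the rows of $S$ by $S_l$ and set

$$N=\Big\lceil m+\dim X+\sum_l(1+|S_l|_1^2)\Big\rceil,\qquad\kappa=1+\|S\|_F^2+\|B\|_F^2.$$

Lemma 4 and the Cauchy–Schwarz inequality give $N\le CnJ^{10}$. By (5) and the definition of the norms $|\cdot|_Q$, the entries of $B$ are bounded by $Ch^{-c}$. Hence $\log(\kappa N)\le CJ$. The functional $F$ is 1-strongly convex, and its gradient has Lipschitz constant at most $\kappa$.

The following normalization makes the work independent of the data. If $\nabla F(0)=0$, we take $\xi=0$. Otherwise we scale $\xi,\rho,\beta$ so that $|\nabla F(0)|=1$. The minimizer then lies in the unit ball, and $F(0)-\min F\ge1/(2\kappa)$.

On the ball $|\xi|\le2$ we have $|(B\xi)_i|\le2\sqrt\kappa$. Projecting each $\beta_i$ onto $[-2\sqrt\kappa,2\sqrt\kappa]$ therefore changes $F$ on this ball by an affine function. We do so and compensate the linear part in $\rho$. This preserves the minimizer and $\nabla F(0)$, and gives $|\rho|\le1+2\kappa\sqrt m$. For the modified functional, again called $F$, it suffices to achieve

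$$|\nabla F(\xi)|^2\le1/(2\kappa).\tag{16}$$

Indeed, strong convexity then gives $|\xi|\le2$ and $F(\xi)-\min F\le1/(4\kappa)$. This implies (15) for the original functional.

We introduce stresses $y_l$, one for each row of $S$, and contact forces $\lambda_i>0$. For $\mu>0$ let

$$\Phi_\mu(\lambda,y)=\tfrac12\big(|\xi|^2+|y|^2+|\lambda|^2\big)+\beta\cdot\lambda-\mu\sum_i\log\lambda_i,\qquad\xi=\rho-B^\top\lambda-S^\top y.\tag{17}$$

This functional is 1-strongly convex and has a unique minimizer. We measure the error by $V=(\Phi_\mu-\min\Phi_\mu)/\mu$. While $\mu$ is fixed, we divide $\lambda,y,\xi,\rho,\beta$ by $\sqrt\mu$. Thus we may describe the relaxation for $\Phi=\Phi_1$.

For a change $d\in\mathbb R^m$ of the contact forces, define its *slope* and its *length* by

$$\begin{aligned}G(d)&=\nabla_\lambda\Phi\cdot d=\sum_i(\lambda_i+\beta_i-\lambda_i^{-1})d_i-\sum_Q\xi_Q\cdot(B^\top d)_Q,\\ \Lambda(d)&=\sum_i(1+\lambda_i^{-1})|d_i|+\sum_Q|(B^\top d)_Q|_1.\end{aligned}\tag{18}$$

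Since $-\log(1+s)\le-s+s^2$ for $|s|\le1/2$,

$$\Phi(\lambda+d,y)\le\Phi(\lambda,y)+G(d)+\Lambda(d)^2\qquad\text{if }\Lambda(d)\le\tfrac12.\tag{19}$$

The next lemma shows that, when no change of the contact forces has a large slope, a large error must be visible in the stresses.

**Lemma 5.** *Assume that*

$$|G(d)|\le\tfrac14\Lambda(d)\qquad\forall d\in\mathbb R^m.\tag{20}$$

*Then $V\le N+16|\nabla_y\Phi|^2$.*

*Proof.* Let $(\lambda+d,y+\Delta y)$ minimize $\Phi$. Put $\Delta\xi=-B^\top d-S^\top\Delta y$ and $s_i=d_i/\lambda_i>-1$. Convexity gives

$$V\le W:=-G(d)-\nabla_y\Phi\cdot\Delta y.$$

As the gradient vanishes at the minimizer,

$$W=|\Delta\xi|^2+|\Delta y|^2+|d|^2+\sum_i\frac{s_i^2}{1+s_i}.$$

We have $|s|\le1+s^2/(1+s)$ for $s>-1$. Together with the Cauchy–Schwarz inequality, this yields

$$\Lambda(d)\le\sum_i|s_i|+|d|_1+|\Delta\xi|_1+\sum_l|\Delta y_l||S_l|_1\le N+W+\sqrt{NW}.$$

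If $W\le N$, the assertion holds. Otherwise $\Lambda(d)\le3W$, and (20) gives $W\le\frac34W+|\nabla_y\Phi|\sqrt W$. Hence $W\le16|\nabla_y\Phi|^2$. $\square$

We use two kinds of steps.

- A *contact step* changes $\lambda$, keeps it positive, and lowers $\Phi$ by at least $10^{-4}$. Section 5 gives a procedure which either performs such a step or verifies (20).
- A *stress step* draws an index $l$ with probability proportional to $1+|S_l|^2$ and minimizes $\Phi$ with respect to $y_l$. That is, it adds $(S_l\cdot\xi-y_l)/(1+|S_l|^2)$ to $y_l$.

A *round* consists of contact steps until (20) is verified, followed by one stress step. A *stage* consists of $96N$ rounds. An *attempt* starts, in the variables of (17), from

$$\mu=1+|\beta-B\rho|^2+|S\rho|^2,\qquad\lambda=\sqrt\mu\,\mathbf 1,\qquad y=0.\tag{21}$$

It performs stages, halving $\mu$ between them, and ends after the first stage with $\mu\le(40\kappa^3N)^{-1}$.

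**Theorem 2.** *An attempt has at most $CJ$ stages, and its expected number of steps is at most $CNJ$. Its final vector $\xi$ satisfies (16) with probability at least $1/2$.*

*Proof.* The number of stages is bounded as stated, because the initial $\mu$ is polynomially bounded in $\kappa$ and $m$.

A stress step with index $l$ lowers $\Phi$ by $(\partial\Phi/\partial y_l)^2/(2+2|S_l|^2)$. Its expected gain is therefore at least $|\nabla_y\Phi|^2/(2N)$, which is at least $(V-N)/(32N)$ by Lemma 5. Contact steps only decrease $V$. If $V$ and $V'$ are the errors before and after a round, it follows that

$$\mathbb EV'-N\le\Big(1-\frac1{32N}\Big)(\mathbb EV-N).$$

A stage which starts with $\mathbb EV\le12N$ thus ends with $\mathbb EV\le N+11e^{-3}N\le2N$.

Next we consider the halving of $\mu$, again scaled from $\mu=1$. Mark the values at the minimizer of $\Phi_1$ by an asterisk and put $s_i=\lambda_i/\lambda_i^*$. Then

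$$V=V_0+\sum_i(s_i-1-\log s_i),\qquad V_0=\tfrac12\big(|\xi-\xi^*|^2+|y-y^*|^2+|\lambda-\lambda^*|^2\big).\tag{22}$$

Up to a constant, $\Phi_{1/2}$ equals $V_0+\sum_i(s_i-1-\frac12\log s_i)$. For all $s>0$,

$$-1\le s-1-\tfrac12\log s\le2(s-1-\log s)+1.$$

Hence $\Phi_{1/2}-\min\Phi_{1/2}\le2V+2m$, and the new error is at most $4V+4m$.

At the starting point (21), the scaled gradient has norm at most one, because $B^\top\mathbf 1=0$. So $V\le1/2$ there. By induction, every stage starts with $\mathbb EV\le12N$ and ends with $\mathbb EV\le2N$. In particular, it has an expected number of at most $12\cdot10^4N$ contact steps.

Finally, return to the variables of (17). The minimizer of $\Phi_\mu$ satisfies $y^*=S\xi^*$ and $(B\xi^*-\beta)_i=\lambda_i^*-\mu/\lambda_i^*$. Therefore

$$\nabla F(\xi^*)=B^\top\big((B\xi^*-\beta)_+-\lambda^*\big).$$

The entries in the outer parentheses have modulus $\min(\lambda_i^*,\mu/\lambda_i^*)\le\sqrt\mu$. Moreover, (22) gives $|\xi-\xi^*|^2\le2\mu V$. After the last stage we obtain

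$$\mathbb E|\nabla F(\xi)|^2\le2\kappa m\mu+4\kappa^2\mu\,\mathbb EV\le10\kappa^2N\mu\le\frac1{4\kappa}.$$

Markov's inequality gives the assertion. $\square$

## 5 Implementation

It remains to perform each step in $CJ^c$ operations on average. We count arithmetic operations, square roots and comparisons of real numbers, and the drawing of a uniform random number, at unit cost.

A contact step may change many forces, so we cannot afford to write it out. We keep *stored values* $\tilde\lambda_i>0$ and $\tilde\xi_Q$ which may lag behind the true ones. In this section, vertices $P,Q$ of the tree may be boxes or leaves.

For $d$ supported on the leaves $i\preceq Q$, let $\tilde G_Q(d)$ and $\tilde\Lambda_Q(d)$ be the expressions (18), formed with stored values and with both sums restricted to the subtree of $Q$. The *resultant* and the *signature* of $d$ are

$$R_Qd=\sum_{i\preceq Q}d_ib_i\in\mathcal R^*,\qquad\sigma_Q(d)=\big(R_Qd,\tilde G_Q(d)\big)\in\mathbb R^{6M+1}.$$

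By (14), $(B^\top d)_Q$ depends only on $R_Qd$. The signature at a box is therefore a known linear function of the sum of the signatures at its children.

Each vertex keeps a list $Z_Q$ of vectors $z$ with $\tilde\Lambda_Q(z)\le1$. At a leaf, the list consists of the coordinate vector scaled to $\tilde\Lambda_Q(z)=1$. At a box, a member is stored only through its signature and its coefficients with respect to the lists of the children. Let $\operatorname{ht}Q\le J+1$ be the height of the subtree of $Q$.

**Lemma 6.** *The lists can be chosen with at most $CJ^{6M+1}$ members, with coefficient vectors of $\ell^1$ norm at most one, and with the following property. For each $d$ supported on the leaves $i\preceq Q$ there is a vector $s$ such that*

$$\sigma_Q(d)=\sum_{z\in Z_Q}s_z\sigma_Q(z),\qquad|s|_1\le\Big(1+\frac1{J+1}\Big)^{\operatorname{ht}Q}\tilde\Lambda_Q(d).\tag{23}$$

*A list is built from those of the children in $CJ^c$ operations.*

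*Proof.* The assertion is clear at leaves. At a box, let $z(s)$ be the linear combination, with coefficients $s$, of all members of the children's lists. Consider the polytope

$$\mathcal P=\big\{s\ \big|\ |s|_1+|(B^\top z(s))_Q|_1\le1\big\}.$$

For $s\in\mathcal P$ we have $\tilde\Lambda_Q(z(s))\le1$. Conversely, apply (23) to the restrictions of a given $d$ to the children. This yields $s$ such that $z(s)$ and $d$ have the same signature at $Q$. In particular they have the same resultant, so

$$s\in\Big(1+\frac1{J+1}\Big)^{\operatorname{ht}Q-1}\tilde\Lambda_Q(d)\,\mathcal P.\tag{24}$$

An extreme point of $\mathcal P$ has at most $6M+1$ nonzero entries. Otherwise it could be perturbed in both directions within its support, keeping $R_Qz(s)$ and $|s|_1$ fixed. The extreme points can thus be enumerated in $CJ^c$ operations, by considering all supports of this size.

Among their signatures, choose a basis of the span with maximal volume. By Cramer's rule, all these signatures have coordinates in $[-1,1]$. Divide the coordinate cube into $CJ^{6M+1}$ cells of $\ell^1$ diameter at most $1/(J+1)$. Keep the basis and one signature from each occupied cell, and let $Z_Q$ consist of the corresponding vectors $z(s)$. The signature of every extreme point is then a combination of kept signatures with coefficient norm at most $1+1/(J+1)$. By convexity and (24), this proves (23). $\square$

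Each vertex also holds a *pending change* $d^Q=\sum_{z\in Z_Q}a_{Q,z}z$, stored through its coefficient vector $a_Q$. The true values are

$$\lambda_i=\tilde\lambda_i+\sum_{P\succeq i}d_i^P,\qquad\xi_Q=\tilde\xi_Q-\sum_{P\succeq Q}(B^\top d^P)_Q.\tag{25}$$

Between steps we maintain $|a_Q|_1\le\vartheta:=1/(100(J+2))$. Some vertices may be temporarily marked. A *visit* of $Q$ consists of three actions.

1. If $Q$ is a leaf, add its pending change to its stored force. If $Q$ is a box, subtract $(B^\top d^Q)_Q$ from $\tilde\xi_Q$, expand $d^Q$ in the lists of the children, and add the coefficients to their pending changes. Set $a_Q=0$.
2. Visit each child $P$ which is marked or has $|a_P|_1>\vartheta$.
3. Rebuild $Z_Q$.

Visits always start at the root. A list is then rebuilt only while its vertex and all ancestors have no pending change, and the lists of the ancestors are rebuilt afterwards. Hence a visit of the root preserves (25), leaves all lists valid, and restores $|a_Q|_1\le\vartheta$ everywhere.

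**Lemma 7.** *A stage with $\nu$ contact steps can be carried out in $C(N+\nu)J^c$ operations.*

*Proof.* At the beginning of the stage, we store the true values and build all lists. At its end, we mark and visit all vertices to recover the true values. Both take $CNJ^c$ operations.

Between steps, $\tilde\Lambda_P(d^P)\le\vartheta$ for every $P$. A path has at most $J+2$ vertices, so (25) gives

$$(1+\tilde\lambda_i^{-1})|\lambda_i-\tilde\lambda_i|\le\tfrac1{100},\qquad|\xi_Q-\tilde\xi_Q|_1\le\tfrac1{100}.$$

Omitting the subscript at the root, we conclude that

$$|G(d)-\tilde G(d)|\le\tfrac1{50}\tilde\Lambda(d),\qquad\tfrac12\Lambda(d)\le\tilde\Lambda(d)\le\tfrac{101}{100}\Lambda(d).\tag{26}$$

To look for a contact step, inspect the list of the root. If $|\tilde G(z)|\le1/16$ for all its members, then (23) gives $|\tilde G(d)|\le\frac3{16}\tilde\Lambda(d)$ for all $d$. By (26), this verifies (20).

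Otherwise, for some member and a suitable sign, $\tilde G(\pm z)<-1/16$. Then $G(\pm z)\le-1/25$ and $\Lambda(z)\le2$ by (26). By (19), the change $d=\pm z/200$ lowers $\Phi$ by at least $10^{-4}$. We add it to the pending change of the root and visit the root.

For a stress step, draw $l$ by binary search. Mark the $\mathcal O(J^4)$ boxes $Q$ for which $\omega_Q$ contains the element belonging to row $l$. This set contains the support of $S_l$ and is closed under taking ancestors. After a visit of the root, $\tilde\xi_Q=\xi_Q$ at all marked boxes. We can now update $y_l$ and these values exactly. A second visit rebuilds the affected lists, and the marks are removed.

The work at each visited vertex is at most $CJ^c$. It remains to count visits of unmarked vertices other than the root. Consider

$$\sum_Q(1+\operatorname{ht}Q)\,|a_Q|_1.$$

This sum is initially zero, and a contact step adds at most $(J+2)/200$. The first action of a visit lowers it by at least $|a_Q|_1$, because the coefficient vectors in Lemma 6 have norm at most one. Each visit in question thus lowers it by more than $\vartheta$. There are at most $\nu(J+2)^2$ of them. $\square$

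One cycle of the method now reads as follows.

**Algorithm 1.**

> given: $u^\nu\in\mathcal K$
>
> form $F$ according to (13) (elimination of the leaves)
>
> if $\nabla F(0)=0$, set $\xi=0$; otherwise normalize $F$, perform independent attempts until (16) holds, and undo the scaling of $\xi$ (coarse correction)
>
> minimize $q(\xi,\cdot)$ subject to (11) to obtain $\eta$ (local correction)
>
> new iterate: $u^{\nu+1}=u^\nu+v(\xi,\eta)$

An admissible initial iterate is obtained from any function by projecting its coordinates onto the intervals in (6).

**Theorem 3.** *Consider $M$ clamped bodies satisfying (1)–(3), with shape regular meshes resolving their thicknesses, $L^{-1}\le\mathbb C\le L$, and constraints (6) in a local basis. For every $u^0\in\mathcal K$, the iterates of Algorithm 1 are admissible and satisfy*

$$\tfrac12\|u^\nu-u^*\|_a^2\le\mathcal J(u^\nu)-\mathcal J(u^*)\le\Big(1-\frac1{CJ^4}\Big)^\nu\big(\mathcal J(u^0)-\mathcal J(u^*)\big).$$

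*The expected work of a cycle is at most $CnJ^c$. Consequently, the energy error is reduced by a factor $\delta\in(0,1/2]$ in an expected number of at most*

$$C\,n\,\log^c(2/h)\,\log(1/\delta)$$

*operations, including the setup. The constant $C$ depends only on $L$ and $M$, and $c$ only on $M$.*

*Proof.* The test (16) ensures (15), so Theorem 1 applies in every cycle. The bound on the energy norm follows from the variational inequality for $u^*$.

The tree, the orthonormal bases, and the matrices $S$ and $B$ are computed in $CnJ^c$ operations, by Lemma 2 and the bound on $\sum_Q\#I_Q$. The same bound holds for forming $F$, evaluating (16), and computing $\eta$ and $v(\xi,\eta)$. By Theorem 2, Lemma 7 and $N\le CnJ^{10}$, an attempt has expected cost at most $CnJ^c$. Attempts are independent and succeed with probability at least $1/2$, so repetition at most doubles the expected cost. Finally, $CJ^4\log(1/\delta)$ cycles suffice. $\square$

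Any admissible step which does not increase the energy may be inserted between two cycles without affecting the rate. In particular, Algorithm 1 can be alternated with the monotone V-cycle of [16].

## 6 Shells and folded sheets

We verify (1)–(3) for two families of bodies, placed in the unit cube.

A *shell* is a set $\{x+z\,\mathbf n(x)\mid x\in\Sigma,\ |z|<t/2\}$. Here $\Sigma$ is the interior of a fixed compact, connected, oriented, embedded $C^2$ surface with unit normal $\mathbf n$ and with empty or Lipschitz boundary. There is no condition on the sign of the curvature.

A *folded sheet* is a set $\{x\mid\operatorname{dist}(x,\Sigma)<t\}$. Here $\Sigma$ is a fixed connected simplicial complex consisting of finitely many triangles, and the triangles around each vertex are connected through common edges. Any number of triangles may share an edge, so ribs and box girders are included.

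**Lemma 8.** *For sufficiently small $t$, shells and folded sheets satisfy (1)–(3) with a constant $L$ independent of $t$. The same holds for their images under maps with uniformly bounded bi-Lipschitz constants.*

*Proof.* Constants may now depend on $\Sigma$. Condition (1) is immediate. Conditions (1) and (2) are preserved by bi-Lipschitz maps. We use the fact that on a John domain $U$,

$$\inf_{s}\|w-s\|_U\le C\operatorname{diam}(U)\|\nabla w\|_U,\qquad\inf_{A=-A^\top}\|\nabla v-A\|_U\le C\|\varepsilon(v)\|_U,$$

with $C$ depending only on the John constant [1, 8]. This constant is uniformly bounded for domains which are star-shaped with respect to a ball of radius comparable to their diameter, and for their uniformly bi-Lipschitz images.

Let $D$ be a shell and $H\le1/C$. In local coordinates, $D(x,H)$ is contained in a subset of $D(x,CH)$ which is a uniformly bi-Lipschitz image of a box with sides $H$, $H$, $\min(H,t)$. This gives (2) and, for $H\le t$, also (3). For larger $H$, condition (2) follows from a fixed finite covering by overlapping sets of this kind.

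Let $D$ be a folded sheet. As the complex is finite, the triangles meeting a ball $B(x,R)$ with $R\le1/C$ have a common point $x'\in B(x,CR)$. Let $H\le2t$ and consider the triangles whose $t$-neighbourhoods meet $B(x,H)$. These neighbourhoods are convex and contain a common ball $B(x',t)$ with $|x'-x|\le Ct$. If $H\le t/2$, then by convexity they also contain the ball of radius $H$ about $x+(2H/t)(x'-x)$. The union of their intersections with $B(x,CH)$ therefore contains $D(x,H)$ and is star-shaped with respect to a ball of radius at least $H/2$. This proves (2) and (3) for $H\le2t$, also after a bi-Lipschitz map.

It remains to prove (2) for $H>2t$. For continuous, piecewise $H^1$ functions $\overline w$ on $\Sigma$ we have

$$\inf_s\|\overline w-s\|_{\Sigma\cap B(x,R)}\le CR\|\nabla\overline w\|_{\Sigma\cap B(x,CR)}.\tag{27}$$

Indeed, for small $R$, the triangles meeting the ball are linked by a chain of triangles whose consecutive members share a segment of length comparable to $R$ in $B(x,CR)$. The mean values on consecutive members are compared by the trace theorem. For $R\ge1/C$, use the whole complex.

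By density, we may assume that $w$ is smooth on $\overline D$. For $x'\in\Sigma$ let $\overline w(x')$ be its mean over $B(x',t)$. Then $|\nabla\overline w(x')|^2\le Ct^{-3}\|\nabla w\|^2_{B(x',t)}$. By the case already proved,

$$\|w-s\|^2_{D(x',2t)}\le Ct^2\|\nabla w\|^2_{D(x',Ct)}+Ct^3|\overline w(x')-s|^2.$$

Integrate over $x'\in\Sigma\cap B(x,2H)$ and divide by $t^2$. Every point of $D$ is within $2t$ of a part of $\Sigma$ of area at least $t^2/C$. With (27), we obtain

$$\inf_s\|w-s\|^2_{D(x,H)}\le C(t^2+H^2)\|\nabla w\|^2_{D(x,CH)}.\qquad\square$$

Theorem 3 thus applies, uniformly as $t\to0$, to polyhedral bodies which are uniformly bi-Lipschitz images of shells or folded sheets. Their thickness may vary by a bounded factor, and their faces may be rough. Slender rods violate (1), and a single body with two close but unconnected walls violates (2). These cases are not covered.
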